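# Refitting by local case-control sampling: Arbitrary dynamics in nearly correct models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local case-control sampling fits a logistic regression to a subsample chosen with the help of a pilot estimate. Its large-sample limit is the population risk minimizer $\theta^*$ if the model is correct or if the pilot equals $\theta^*$, and it is natural to let each fit serve as the next pilot. We show that these guarantees have no approximate version that is uniform over populations, even if both conditions nearly hold at once. For every $\varepsilon>0$ we construct a fixed, finitely supported population and a pilot such that the true log-odds and the pilot's log-odds are everywhere within $\varepsilon$ of those given by $\theta^*$. The pilot has log loss below $\varepsilon$, yet every subsequent large-sample fit has log loss above $1/\varepsilon$. Moreover, a block of the coefficients can be made to follow any prescribed bounded continuous map forever, with error below $\varepsilon$ per step.

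The result covers every offset-corrected scheme whose acceptance probability is a continuous monotone function of the pilot residual, bounded below by a multiple of the residual and above by a multiple of a positive power of it. The pilot may be the last fit or an exponential moving average of past fits, and each fit uses only the newest subsample. The population depends on the scheme and the map. With fresh samples of size $n$, the behavior persists for exponentially many rounds as $n\to\infty$. Conversely, local case-control refitting converges from every reasonably accurate pilot when the product of misspecification and leverage is small.

## 1. Introduction

A classifier in regular use is seldom fitted only once. New data arrive, the model is refitted, and the current model often decides which of the new examples are worth keeping. Each fit then influences the next, even when the source of the data never changes. This article asks what guarantees for a single fit say about the whole sequence.

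### 1.1. Local case-control sampling

Fithian and Hastie (2014) proposed keeping the point $(x,y)$ with probability $|y-\tilde p(x)|$, where $\tilde p$ is a pilot fit. A logistic regression is run on the retained points, and the selection is undone by an offset. When the model is correct and the pilot is consistent and independent of the data, the asymptotic variance is only twice that of the full-sample estimate.

The method has two separate protections against bias. Let $\bar\theta(\lambda)$ be its large-sample limit with pilot $\lambda$. Then $\bar\theta(\lambda)=\theta^*$ if

1. the model is correct, whatever the pilot, or
2. the pilot is $\theta^*$, whatever the truth.

Neither condition holds exactly in practice, but one might hope that refitting removes the remaining error. Fithian and Hastie suggest the previous day's fit as a pilot (their Section 3.2), and they raise iteration again in connection with boosting (their Section 7.2).

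### 1.2. The limits of refitting

There are good reasons for this hope. The point $\theta^*$ is the only fixed point of $\bar\theta$, it is always locally attracting, and there are no cycles of length two (Proposition 1). If leverage is controlled, the bias is of the order of the *product* of the model error and the pilot error (Proposition 2).

Our main result, Theorem 3, shows that without control of leverage the hope fails completely. Both errors can be uniformly smaller than $\varepsilon$ on the log-odds scale, and yet the fits leave $\theta^*$ and never return. Some of their coefficients then approximately follow a dynamical system of our choosing, given by any bounded continuous map.

The failure is not peculiar to one acceptance rule. For every rule in the class (1) below, and every fixed amount of exponential smoothing of past fits, there is a population on which it occurs.

### 1.3. Notation and problem setting

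Write $\sigma(a)=1/(1+e^{-a})$. A *population* is a finite list of *groups*, each with a feature vector $x\in\mathbb R^d$, a mass $m>0$ and a probability $\pi$ that $Y=1$. Normalizing the masses gives a law $\mathbb P$ for $(X,Y)$. An intercept, when present, is a coordinate of $x$. Let $f(x)=\operatorname{logit}\mathbb P(Y=1\mid X=x)$, and let $\theta^*$ minimize the risk
$$R(\theta)=\mathbb E\big[\log(1+e^{\theta'X})-Y\theta'X\big].$$
The population is *regular* if no $v\ne0$ has $(2Y-1)v'X\ge0$ almost surely. Unmarked norms are Euclidean.

An *acceptance rule* is a continuous nonincreasing function $A:\mathbb R\to(0,1]$ such that, for some $c>0$, $C\ge1$ and $\tau\in(0,1]$,
$$c\,\sigma(-a)\le A(a)\le Ce^{-\tau a}\qquad\text{for all }a. \tag{1}$$
Given a pilot $\lambda$, we keep $(x,y)$ with probability $A((2y-1)\lambda'x)$. We then fit an unweighted logistic regression with offsets $\log\{A(\lambda'x)/A(-\lambda'x)\}$.

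Local case-control (LCC) sampling is the case $A(a)=\sigma(-a)$. Condition (1) also covers the tempered rules $\sigma(-a)^\tau$, and the binary local uncertainty sampling of Han et al. (2020) with any variance factor greater than one.

Put
$$w(a,b)=\Big(\frac1{A(a)}+\frac{e^b}{A(-a)}\Big)^{-1},\qquad \omega(a,b)=\Big(\frac{\sigma(-b)}{A(a)}+\frac{\sigma(b)}{A(-a)}\Big)^{-1}.$$
With $a=\lambda'x$ and $b=\theta'x$, the expected subsample score is proportional to
$$G(\theta,\lambda)=\sum m\,\{\pi w(a,b)-(1-\pi)w(-a,-b)\}\,x=\sum m\,\omega(a,b)\{\pi-\sigma(b)\}\,x, \tag{2}$$
where the sums run over groups. This is the gradient of a concave function of $\theta$. For a regular population that function is strictly concave and has a unique maximizer $\bar\theta(\lambda)$. Conversely, the population is regular if the zeros of $G(\cdot,\lambda)$ form a nonempty bounded set.

Fix $\eta\in(0,1]$. Starting from a pilot $\lambda_0$, *refitting* generates
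$$\theta_t=\bar\theta(\lambda_t)\quad(t\ge0),\qquad \lambda_1=\theta_0,\qquad \lambda_{t+1}=(1-\eta)\lambda_t+\eta\theta_t\quad(t\ge1). \tag{3}$$
Thus $\lambda_0$ is used once, and each later pilot is an exponential moving average of the fits so far. When $\eta=1$ it is just the previous fit.

### 1.4. Related work

Offset corrections for informative subsampling have been developed by Wang (2019), Han et al. (2020), Wang, Zhang and Wang (2021) and Wang and Kim (2022). These papers analyze a single refit. To recover $\theta^*$ under misspecification, Han et al. assume a consistent pilot, as do Fithian and Hastie.

The closest negative finding we know is that of Shen, Chen and Yu (2021). They show by simulation that an inconsistent pilot biases the LCC estimate, and they propose inverse probability weights instead. Lumley (2017) studies the effect of slight misspecification on efficient estimators in two-phase samples. Neither work considers whether the bias dies out under refitting.

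Cycles are known for AdaBoost [Rudin, Daubechies and Schapire (2004)] and for gradient descent on the logistic loss, even at locally stable step sizes [Meng et al. (2024)]. Retraining can also oscillate when predictions alter the population [Perdomo et al. (2020), Liley et al. (2021)]. In our setting the population is fixed and every fit is an exact likelihood maximization.

Theorems that embed arbitrary dynamics in a restricted class of systems were proved by Smale (1976) for competing species and by Andrade, Frongillo and Piliouras (2021) for learning in games. We borrow the form of their statements. Cyclic symmetry is used to find cycles of optimization methods by Goujaud, Taylor and Dieuleveut (2023). The one nonelementary tool in our proof is the approximation theorem of Leshno et al. (1993).

## 2. When refitting works

In this section the rule is LCC and the population is regular. Here $w(a,b)=\sigma(-a)\sigma(a-b)$ and $\omega(a,a)=1/2$, so both protections in Section 1.1 can be read off (2). The next two propositions are proved in Appendix A.

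**Proposition 1.** *The only fixed point of $\bar\theta\circ\bar\theta$ is $\theta^*$. For every $\eta\in(0,1]$, the iteration (3) converges to $\theta^*$ if $\lambda_0$ is sufficiently close to $\theta^*$.*

How close is close enough depends on the population. To quantify this, let $\|\theta\|_X=\max_x|\theta'x|$, with the maximum taken over the support. Put $v(x)=\sigma(\theta^{*\prime}x)\sigma(-\theta^{*\prime}x)$ and $H=\mathbb E[v(X)XX']$, and define the leverage $\Lambda$ by
$$\Lambda^2=\mathbb E[v(X)]\,\max_x x'H^{-1}x .$$

**Proposition 2.** *Suppose $|f(x)-\theta^{*\prime}x|\le\varepsilon$ on the support and $\Lambda\varepsilon\le1/240$. If $\|\lambda-\theta^*\|_X\le1$, then*
$$\|\bar\theta(\lambda)-\theta^*\|_X\le120\,\Lambda\varepsilon\,\|\lambda-\theta^*\|_X .$$
*In particular, (3) converges geometrically to $\theta^*$ from every such pilot.*

Far from $\theta^*$, the picture is different.

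**Example 1 (A cycle of length four).** Take $d=4$, no intercept and $\eta=1$, and index coordinates from $0$ to $3$. The population consists of the following vectors and all their cyclic shifts. Every response is 1. Replacing any $(x,1)$ by $(-x,0)$ would not change $\bar\theta$.

| Vector | Mass |
|---|---|
| $p=(-1,-2,-4,-3)$ | $4$ |
| $r^1=(1,2,3,3)$ and $r^2=(1,2,3,-9)$ | $e^{2L}$ each |
| $r^3=(1,10,11,11)$ and $r^4=(9,10,11,11)$ | $e^{10L}$ each |

Evaluate (2) at $\lambda=Le_0+u$ and $\theta=Le_1+v$, with $u,v$ bounded, and let $L\to\infty$. Only six of the twenty terms survive: those of $p$, its shift $(-2,-4,-3,-1)$, and the unshifted $r^i$. The limit is
$$-(12,24,28,16)+\sum_{i=1}^4e^{-v'r^i}r^i .$$
It does not involve $u$. The $r^i$ are linearly independent and sum to $(12,24,28,16)$, so its only zero is $v=0$.

By symmetry and Lemma 5 below, for large $L$ every pilot within distance 1 of $Le_j$ produces a fit within distance $1/2$ of $Le_{j+1}$, with indices modulo 4. The fits circulate forever.

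## 3. Arbitrary dynamics

Example 1 uses a badly specified model and a bad pilot. Our main result shows that neither is needed, and that cycling is only the simplest possibility.

**Theorem 3.** *Fix a rule $A$ satisfying (1), $\eta\in(0,1]$ and $\varepsilon\in(0,1/2)$. Let $F:\mathbb R^D\to\mathbb R^D$ be bounded and continuous, and let $\xi_0\in\mathbb R^D$. There are a regular population with an intercept and a pilot $\lambda_0$ for which the iteration (3) has the following properties.*

(a) *At every support point, $|f(x)-\theta^{*\prime}x|<\varepsilon$ and $|\lambda_0'x-\theta^{*\prime}x|<\varepsilon$.*

(b) *$\mathbb P(Y=1)<\varepsilon$ and $R(\theta^*)\le R(\lambda_0)<\varepsilon$, but $R(\theta_t)>1/\varepsilon$ for all $t\ge0$.*

(c) *For $t\ge1$, let $\xi_t$ be the first $D$ slope coefficients of $\theta_t$. Then*
$$\|\xi_{t+1}-F(\xi_t)\|<\varepsilon\qquad\text{for all }t\ge0 .$$

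*There is also $\delta>0$ such that (b) and (c) still hold if, in (3), each $\theta_t$ is an arbitrary vector within $\delta$ of $\bar\theta(\lambda_t)$.*

For LCC with $\eta=1$, the construction uses $8D+12$ coefficients, whatever $F$ and $\varepsilon$ may be. Hence the leverage in Proposition 2 cannot be replaced by any function of the dimension.

The last assertion of the theorem lets us pass to finite samples.

**Corollary 4.** *In the setting of Theorem 3, suppose each fit is computed by subsampling $n$ fresh independent observations. There are $c_1,C_1>0$, not depending on $n$ or $T\ge1$, such that with probability at least $1-C_1Te^{-c_1n}$ the fits $\theta_0,\dots,\theta_T$ exist and satisfy (b) and (c).*

**Example 2 (A daily reversal).** Take $D=1$, $\xi_0=1$ and $F(\xi)=\max\{-1,\min(1,-2\xi)\}$. Then $|\xi_t-(-1)^t|<\varepsilon$ for every $t$. An exposure is reported as protective on odd days and harmful on even days, although the population never changes. This agrees with Proposition 1, because the full coefficient vector does not have period two. In the same way, any finite list of distinct values can be made to repeat forever, to within $\varepsilon$.

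## 4. Construction of the population

The proof of Theorem 3 has three parts. We first build a clock like that of Example 1, for a general rule and smoothing weight. We then use the clock to select a different subpopulation each day, whose fit evaluates $F$ at the previous day's result. Finally, we embed this population in one for which the model and the initial pilot are nearly perfect.

### 4.1. Preliminaries

Since $w(a,b)\le\min\{A(a),e^{-b}A(-a)\}$, condition (1) gives
$$w(a,b)\le Ce^{-\phi(a,b)},\qquad \phi(a,b)=\max\{\tau a,\ b,\ b-\tau a\}. \tag{4}$$
The function $\phi$ is Lipschitz and positively homogeneous. Let $A_\infty=\lim_{a\to-\infty}A(a)$. From $1/A(a)\le(1+e^a)/c$ we obtain
$$e^bw(a,b)\to A_\infty\qquad\text{if }a\to\infty\text{ and }b-a\to\infty, \tag{5}$$
$$w(a,b)-A(a)\to0\qquad\text{if }b\to-\infty\text{ and }b-a\to-\infty. \tag{6}$$

We will repeatedly deduce convergence of fits from convergence of scores. Often one block of coefficients is held in place by much heavier groups than the other. The next lemma, proved in Appendix B, covers this situation.

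**Lemma 5.** *Split $\theta=(\theta^{(1)},\theta^{(2)})$, where the second block may be empty. Let $K$ be compact, $t$ a continuous function on $K$, and $s^\circ$ a fixed vector. For some $\delta_0>0$ put*
$$\mathcal N=\{(\theta,\lambda):\lambda\in K,\ \|\theta^{(1)}-t(\lambda)\|\le\delta_0,\ \|\theta^{(2)}-s^\circ\|\le\delta_0\}.$$
*Let each $G^n(\cdot,\lambda)=(G^n_1,G^n_2)$ be the gradient of a concave function. Suppose that $G_1^n\to\Gamma_1$ and $G_2^n/M_n\to\Gamma_2$ uniformly on $\mathcal N$, for some $M_n>0$. Suppose the limits are continuous and satisfy, on $\mathcal N$,*
$$(\theta^{(1)}-t(\lambda))'\,\Gamma_1(\theta^{(1)},s^\circ,\lambda)<0\quad\text{if }\theta^{(1)}\ne t(\lambda),$$
$$(\theta^{(2)}-s^\circ)'\,\Gamma_2(\theta,\lambda)<0\quad\text{if }\theta^{(2)}\ne s^\circ .$$
*Then for large $n$ each $G^n(\cdot,\lambda)$ has a zero, and all its zeros converge to $(t(\lambda),s^\circ)$, uniformly over $\lambda\in K$.*

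The sign conditions hold whenever the limits are gradients of strictly concave functions maximized at the stated points. Taking $K$ to be a single point also shows that the maximizer of a strictly concave function varies continuously with its gradient. In particular, $\bar\theta$ is continuous for every regular population.

We now name the property that the construction must preserve. Fix $A,\eta,\varepsilon,F,\xi_0$. Let $h\in\mathbb R^d$, and let $\xi:\mathbb R^d\to\mathbb R^D$ be a linear surjection. For a continuous map $\mathcal T$, write $\lambda^+=(1-\eta)\lambda+\eta\mathcal T(\lambda)$. A compact set $K$ is a *trap* for $\mathcal T$ if every $\lambda\in K$ satisfies

- (T1) $\lambda^+\in\operatorname{int}K$;
- (T2) $\|\xi(\mathcal T(\lambda^+))-F(\xi(\mathcal T(\lambda)))\|<\varepsilon$;
- (T3) $(h'\lambda)\,(h'\mathcal T(\lambda))<0$.

A *start* is a point $\lambda^\circ\in\operatorname{int}K$ with $\|\xi(\mathcal T(\lambda^\circ))-F(\xi_0)\|<\varepsilon$. Conditions (T1) and (T2) will give part (c) of the theorem. Condition (T3) will let us hide groups from the fitting procedure. Whenever we add coordinates, $h$ and $\xi$ ignore them.

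**Lemma 6.** *Let $K$ be a trap for $\mathcal T$ with start $\lambda^\circ$.*

(a) *$K$ is a trap for all continuous maps sufficiently close to $\mathcal T$ uniformly on $K$. All points sufficiently close to $\lambda^\circ$ are starts for these maps.*

(b) *Suppose $t(\lambda,s)$ is continuous for $\lambda\in K$ and $s$ near $s^\circ$, with $t(\lambda,s^\circ)=\mathcal T(\lambda)$. For small $\rho>0$, the set $K\times\{s:\|s-s^\circ\|\le\rho\}$ is a trap for $(\lambda,s)\mapsto(t(\lambda,s),s^\circ)$, with start $(\lambda^\circ,s^\circ)$.*

*Proof.* By compactness, the defining conditions hold with uniform slack. All the functions involved are uniformly continuous on compact sets, which gives (a). The same argument gives (b), since $(1-\eta)s+\eta s^\circ$ lies in the interior of the ball. ∎

### 4.2. A clock

Index the coordinates of $\mathbb R^k$ modulo $k$, and let $S$ be the shift $(Sp)_j=p_{j+1}$. Define
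$$\hat e=e_0+\frac{e_1-e_0}{\eta},\qquad \hat p_j=p_j+\frac{p_{j+1}-p_j}{\eta}.$$
To move the pilot from $Le_0$ to $Le_1$, the fit must be $L\hat e$. The feature vector $S^jp$ then has pilot log-odds $Lp_j$ and fitted log-odds $L\hat p_j$. Note that $\hat p_j\ge p_{j+1}$ whenever $p_{j+1}\ge p_j$.

Call $r\in\mathbb R^k$ *rising* if
$$0<r_0<\hat r_0\qquad\text{and}\qquad\phi(r_j,\hat r_j)>\hat r_0\quad\text{for all }j\ne0.$$
Call $p$ *falling* if each $j$ satisfies either $\hat p_j<p_j<0$ or $\phi(p_j,\hat p_j)>0$. Indices of the first kind are *active*, and the *total* of $p$ is $\sum_{j\text{ active}}S^jp$.

By (4)–(6), groups of these two kinds make limiting contributions to the score that are unaffected by bounded errors in the pilot. The main point is that these contributions can be balanced.

**Lemma 7.** *Let $\ell=\lceil4/(\eta\tau)\rceil$ and $k\ge\ell+3$. There are a falling vector $p$ with total $g$, rising vectors $r^i$ spanning $\mathbb R^k$, and weights $\mu_i>0$ such that $g+\sum_i\mu_ir^i=0$.*

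*Proof.* Set $p_j=-(j+1)$ for $0\le j\le\ell$. Choose $p_{\ell+1}<0$ so that $\hat p_\ell=\tau p_\ell/2$, and set $p_j=1$ for $\ell+2\le j<k$. For $j<\ell$ we have $\hat p_j=p_j-1/\eta$, so $j$ is active. At the other indices $\phi$ is positive, because
$$\hat p_\ell-\tau p_\ell>0,\qquad \hat p_{\ell+1}\ge1,\qquad p_j>0\quad(\ell+2\le j<k).$$
Thus $p$ is falling.

Let $r=-g$. Summing over the active indices gives
$$r_0=\frac{\ell(\ell+1)}2,\qquad \hat r_0-r_0=\frac\ell\eta,\qquad \hat r_1-\hat r_0=\hat p_0-\hat p_\ell=\frac{\tau(\ell+1)}2-1-\frac1\eta .$$
All three are positive, so
$$0<r_0<\hat r_0<\hat r_1 . \tag{7}$$
These inequalities involve only coordinates $0$, $1$ and $2$.

We split $r$ into two rising vectors. Let $q=(\gamma^2,2\gamma^2,\gamma,0,\dots,0)$. For small $\gamma>0$, both $q$ and $r-q$ satisfy (7), and $\tau q_2>\hat q_0$. Put
$$z=(0,0,0,1,-1,1,-1,\dots),\qquad r^+=r-q+Mz,\qquad r^-=q-Mz .$$
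We check the condition on $\phi$ for each of these vectors as $M\to\infty$.

- At $j=1$ it follows from (7).
- At $j=2$ we have $\hat r^+_2\to\infty$ and $\tau r_2^->\hat r_0^-$.
- At $3\le j<k$, the $j$th entry tends to $\pm\infty$. If it tends to $+\infty$, the first term of $\phi$ diverges. If it tends to $-\infty$, the next entry is positive, including when $j=k-1$. Then $\hat r_j^\pm>0$, and the third term of $\phi$ diverges.

So $r^+$ and $r^-$ are rising for large $M$, and their sum is $-g$. Being rising is an open condition. We may therefore replace $r^+$ by the $2k$ vectors $r^+\pm\gamma'e_j$, each with weight $1/(2k)$, for small $\gamma'>0$. These span $\mathbb R^k$. ∎

The *clock population* contains all $k$ shifts of $p$, each with mass 1, and all $k$ shifts of each $r^i$, each with mass $\mu_i\exp(L\hat r^i_0)$. Every group has $\pi=1$.

Evaluate its score at $\lambda=Le_0+u$ and $\theta=L\hat e+v$, and let $L\to\infty$. By (4), only the active shifts of $p$ and the unshifted $r^i$ contribute in the limit. By (5) and (6), uniformly for bounded $u$ and $v$, the score tends to
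$$\Gamma_{\rm c}(v)=A_\infty\Big(g+\sum_i\mu_ie^{-v'r^i}r^i\Big). \tag{8}$$
By Lemma 7, this is the gradient of a strictly concave function maximized at $v=0$.

### 4.3. Evaluating a prescribed map

We append $k$ *registers*, each a block of $D$ coordinates, indexed modulo $k$. The shift $S$ now acts on the clock coordinates and the registers together. If a regular population is invariant under $S$, then $\bar\theta(S\lambda)=S\bar\theta(\lambda)$.

**Lemma 8.** *Let $k\ge\ell+3$, let $\Phi:\mathbb R^D\to\mathbb R^D$ be continuous, and let $B,\delta>0$. There is $\rho\in(0,1]$ such that, for every large $L$, some regular $S$-invariant population with all $\pi=1$ has the following property. If*
$$\lambda=(Le_0+u,\,y_0,\dots,y_{k-1}),\qquad\|u\|\le\rho,\quad\|y_j\|\le B,$$
*then $\bar\theta(\lambda)=(L\hat e+v,\,z_0,\dots,z_{k-1})$, where*
$$\|v\|<\rho,\qquad\|z_1-\Phi(y_0)\|<\delta,\qquad\|z_j\|<\delta\quad(j\ne1).$$

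*Proof.* Leshno et al. (1993) prove that, for a continuous nonpolynomial $A$, the functions $y\mapsto A(\beta+\zeta'y)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^D$. Our $A$ is bounded and nonconstant, so their theorem applies. Choose finitely many $c_l,\zeta_l\in\mathbb R^D$ and $\beta_l\in\mathbb R$ such that
$$\Big\|\sum_lc_lA(\beta_l+\zeta_l'y)-\sinh\Phi(y)\Big\|<\frac\delta2\qquad\text{for }\|y\|\le B, \tag{9}$$
where $\sinh$ acts coordinatewise.

Start from the clock population, with zeros in all registers. Fix a rising vector $r$, let $o=(0,-1,1,\dots,1)\in\mathbb R^k$, and add the following groups together with all their shifts. Unspecified entries are zero.

- For each coordinate of each register $j$, add two groups with clock part $r$ and entry $\pm1$ in that coordinate. Each has mass $\kappa_j\exp(L\hat r_0)/(2A_\infty L)$, where $\kappa_j=1$ for $j\ne0$.
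- For each $l$, add a group with clock part $o+(\beta_l/L)e_0$, with $\zeta_l$ in register 0 and $\gamma c_l$ in register 1. It has mass $1/(\gamma L)$.

The positive constants $\gamma$ and $\kappa_0$ are chosen below and do not depend on $L$.

Let $L\to\infty$ with $u,v,y,z$ bounded. We have $\phi(r_j,\hat r_j)>\hat r_0$ and $\phi(o_j,\hat o_j)>0$ for $j\ne0$. By (4), all nontrivial shifts of the new groups therefore make exponentially small contributions. For the unshifted groups of the first kind we use (5). For those of the second kind we use (6), since $o_0=0$ and $\hat o_0<0$.

It follows that the clock block of the score still tends to (8), while $L$ times the block for register $j$ tends to
$$\Psi_j(u,y)-\kappa_je^{-v'r}\sinh z_j .$$
Here
$$\Psi_1=\sum_lc_lA(a_l),\qquad\Psi_0=\frac1\gamma\sum_l\zeta_lA(a_l),\qquad a_l=\beta_l+\zeta_l'y_0+o'u+\gamma c_l'y_1,$$
and $\Psi_j=0$ for the other $j$. The convergence is uniform on bounded sets.

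Apply Lemma 5 to $L$ times the score, with first block $z$, second block $v$, parameter $(u,y)$ and $M_n=L$. It shows that the population is regular for large $L$ and that, uniformly,
$$v\to0,\qquad z_j\to\operatorname{arsinh}(\Psi_j/\kappa_j).$$
By (9), and because $\operatorname{arsinh}$ is 1-Lipschitz, we can choose $\gamma$ and $\rho$ so small that the limit of $z_1$ is within $3\delta/4$ of $\Phi(y_0)$. We then choose $\kappa_0$ so large that the limit of $z_0$ has norm at most $\delta/2$. Taking $L$ large completes the proof. ∎

Each fit thus reads one register and writes to the next. Smoothing leaves traces of old values behind, but these fade before a register is reused if $k$ is large.

**Proposition 9.** *There is a regular population with all $\pi=1$ for which $\bar\theta$ has a trap and a start.*

*Proof.* Let $B_0$ bound both $\|\xi_0\|$ and $\sup\|F\|$. Choose $\varrho\in(0,\varepsilon/2)$ such that $\|F(y)-F(\tilde y)\|<\varepsilon/2$ whenever $\|y\|\le B_0+1$ and $\|y-\tilde y\|\le\varrho$. Put $b_j=B_0(1-\eta)^j+\delta$, with $0^0=1$. Choose an even $k\ge\ell+3$, and then $\delta>0$, so that
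$$k\delta+b_{k-1}/\eta\le\varrho .$$
Apply Lemma 8 with $\Phi(y)=F(y/\eta)$, $B=b_0$ and $L>k$.

Let $\xi$ be the sum of the registers. Let $h$ equal $(1,-1,\dots,1,-1)$ on the clock coordinates and zero elsewhere. Define
$$K_0=\{(Le_0+u,y):\|u\|\le\rho,\ \|y_{-j}\|\le b_j\text{ for }0\le j<k\},\qquad K=\bigcup_jS^{j}K_0 .$$
By symmetry, it suffices to check (T1)–(T3) for $\lambda\in K_0$.

The clock part of $\lambda^+$ is $Le_1+(1-\eta)u+\eta v$, which is at distance less than $\rho$ from $Le_1$. Its registers are $y_j^+=(1-\eta)y_j+\eta z_j$, so
$$\|y_1^+\|<b_0,\qquad\|y^+_{1-j}\|<(1-\eta)b_{j-1}+\eta\delta=b_j\quad(1\le j<k).$$
Hence $\lambda^+$ is interior to $S^{-1}K_0$, which proves (T1).

Next, $y_1^+/\eta=z_1+(1-\eta)y_1/\eta$ and $\|y_1\|\le b_{k-1}$. Therefore
$$\|y_1^+/\eta-\xi(\bar\theta(\lambda))\|\le k\delta+b_{k-1}/\eta\le\varrho,\qquad\|\xi(\bar\theta(\lambda))\|\le B_0+1 .$$
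By Lemma 8 and symmetry, $\xi(\bar\theta(\lambda^+))$ is within $k\delta<\varepsilon/2$ of $F(y_1^+/\eta)$. This proves (T2).

For (T3), note that $h'\lambda\ge L-\sqrt k>0$, whereas $h'\bar\theta(\lambda)\le L(1-2/\eta)+\sqrt k<0$. Finally, $(Le_0,\eta\xi_0,0,\dots,0)$ is a start. ∎

### 4.4. Making the model and the pilot nearly perfect

Inside a trap, a group on which the pilot and the fit are both very confident, in opposite directions, has almost no influence.

**Lemma 10.** *Let $K$ be a trap for the map $\bar\theta$ of a regular population. Add a fixed number of groups with fixed masses, arbitrary $\pi$, and features $\pm Jh+o(J)$. As $J\to\infty$, the new map converges to the old one uniformly on $K$.*

*Proof.* By (T3) and compactness, $h'\lambda$ and $h'\theta$ have opposite signs and are bounded away from zero when $\lambda\in K$ and $\theta$ is near $\bar\theta(\lambda)$. For a new group, $a$ and $b$ therefore have opposite signs and magnitudes at least a constant times $J$. By (4), both $w(a,b)$ and $w(-a,-b)$ are exponentially small in $J$, while $\|x\|=O(J)$. Now apply Lemma 5. ∎

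*Proof of Theorem 3.* We modify the population of Proposition 9 in five steps. The constants of each step are fixed before the next begins.

**Step 1: Make the existing groups exactly logistic.** Replace every $\pi=1$ by $\sigma(N)$. By Lemmas 5 and 6(a), the trap and start survive for large $N$.

Now add a feature equal to $N$ on all these groups. Their log-odds are then given exactly by the coefficient vector $\theta^*=(0,1)$, which we will arrange to be the risk minimizer.

Choose $\delta_1\in(0,\varepsilon)$ so small that $\pi_1=2\sigma(\delta_1)-1/2$ is less than 1 and has log-odds within $\varepsilon$ of $\delta_1$. Add a group with $x=(0,\delta_1)$, $\pi=1/2$ and mass $M_1$.

Write the pilot as $(\lambda,s)$ and the fit as $(\theta,\beta)$. As $M_1\to\infty$, the last coordinate of the score divided by $M_1$ tends to
$$\delta_1\,\omega(\delta_1s,\delta_1\beta)\{1/2-\sigma(\delta_1\beta)\},$$
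whose sign is opposite to that of $\beta$. At $\beta=0$, the other coordinates equal
$$\sum m\,\omega(\lambda'x+Ns,\theta'x)\{\pi-\sigma(\theta'x)\}x,$$
summed over the old groups with their old features. Those features span and $0<\pi<1$, so this expression has a unique zero $t(\lambda,s)$. The zero is continuous in $(\lambda,s)$ and equals the old fit at $s=0$.

By Lemma 5, the new map converges to $(t(\lambda,s),0)$ uniformly on compact sets. By Lemma 6, it has a trap and a start for large $M_1$.

**Step 2: Make $\theta^*$ the risk minimizer.** Add two groups with $x=(\pm J_1h,\delta_1)$, $\pi=\pi_1$ and mass $M_1/2$ each. By Lemmas 10 and 6(a), the trap and start survive for large $J_1$.

At $\theta^*$, these groups have residual $\sigma(\delta_1)-1/2$. The group added in Step 1 has the opposite residual, and all others have residual zero. Hence
$$\sum m\{\pi-\sigma(\theta^{*\prime}x)\}x=0,\qquad\sum m\{\pi-\sigma(\theta^{*\prime}x)\}=0 . \tag{10}$$
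The first identity says that $\theta^*$ minimizes the risk. The second will keep this true when an intercept is added. Every group has $|\operatorname{logit}\pi-\theta^{*\prime}x|<\varepsilon$.

**Step 3: Connect a nearly perfect pilot to the trap.** We first find $a^\circ$ and $a^\dagger$ such that
$$|a^\dagger-a^\circ|<\varepsilon,\qquad\omega(a^\dagger,a^\circ)\ne\omega(a^\circ,a^\circ). \tag{11}$$
Since $A$ is not constant, there are $a_1<a_2<a_1+\varepsilon$ with $A(a_1)\ne A(a_2)$. The difference $1/\omega(a_1,b)-1/\omega(a_2,b)$ is a nonzero affine function of $\sigma(b)$, so it is nonzero at some $b=a^\circ\in(a_1,a_2)$. One of $a_1,a_2$ then serves as $a^\dagger$.

Add two features that vanish on all existing groups, and extend $\theta^*$ by $s^\circ=(a^\circ,a^\circ)$. Let $\lambda_0$ be the extended $\theta^*$ with its last coordinate changed to $a^\dagger$. For $i=1,2$ and each sign, add a group with
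$$x=(\pm\nu/M_2,\,e_i),\qquad m=M_2,\qquad\pi=\sigma(\theta^{*\prime}x)\pm(-1)^i\delta_2 .$$
Here $e_1,e_2$ are the unit vectors of the two new features, and the vector $\nu$ is chosen below. We take $\delta_2>0$ so small that both of $\sigma(a^\circ)\pm\delta_2$ have log-odds within $\varepsilon/2$ of $a^\circ$. The four residuals cancel in both sums in (10). For large $M_2$, the new groups also satisfy $|\operatorname{logit}\pi-\theta^{*\prime}x|<\varepsilon$.

Write the pilot as $(\lambda,s_1,s_2)$ and the fit as $(\theta,\beta_1,\beta_2)$, and let $M_2\to\infty$. The $i$th new coordinate of the score divided by $M_2$ tends to
$$2\,\omega(s_i,\beta_i)\{\sigma(a^\circ)-\sigma(\beta_i)\},$$
which satisfies the second sign condition of Lemma 5. The old coordinates tend to
$$G_{\rm old}(\theta,\lambda)+2\delta_2\{\omega(s_2,\beta_2)-\omega(s_1,\beta_1)\}\,\nu . \tag{12}$$
Both limits are uniform on bounded sets.

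Set $\beta_1=\beta_2=a^\circ$. Then (12) is the gradient of a strictly concave function of $\theta$. By (11), we can choose $\nu$ so that, at the pilot $\lambda_0$, it vanishes at the old start $\lambda^\circ$. Lemma 5 gives $\bar\theta(\lambda_0)\to(\lambda^\circ,s^\circ)$.

The added term in (12) tends to zero as $s\to s^\circ$. So for $\lambda$ in the old trap and $s$ near $s^\circ$, expression (12) has a unique zero $t(\lambda,s)$, by Lemma 5. This zero is continuous and equals the old fit at $s^\circ$. By Lemmas 5 and 6, for large $M_2$ the new population has a trap, and $\bar\theta(\lambda_0)$ is a start.

**Step 4: Add an intercept.** Add a feature equal to 1 on all groups, and a new group with $x=(0,1)$, $\pi=1/2$ and mass $M_3$. Extend $\theta^*$ and $\lambda_0$ by zero. The new group is fitted exactly by $\theta^*$, and (10) continues to hold.

The argument of Step 1 applies both on the old trap and at $\lambda_0$. For large $M_3$ there is therefore a trap $K$ for which $\bar\theta(\lambda_0)$ is a start.

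**Step 5: Make the errors costly.** Let $e_{\rm int}$ be the unit vector of the intercept, and $e_*$ that of the feature added in Step 1. Add two groups with
$$x=\pm J^2h-Je_*+e_{\rm int},\qquad\pi=\sigma(-J),\qquad m=M_4 .$$
Choose $M_4$ so large that, after normalization, the earlier groups have total probability below $\varepsilon/2$ and contribute less than $\varepsilon/2$ to $R(\lambda_0)$. Then let $J\to\infty$.

On the new groups, $\theta^{*\prime}x=\lambda_0'x=-J$. They are thus fitted exactly by $\theta^*$, and (10) is preserved. For large $J$ we have $\mathbb P(Y=1)<\varepsilon$ and $R(\lambda_0)<\varepsilon$.

By Lemma 10, their effect on $\bar\theta$ vanishes uniformly on $K$. At the pilot $\lambda_0$, their contribution to the score has norm
$$O\big(J^2\{\sigma(-J)+A(J)\}\big)\to0,$$
uniformly in $\theta$. By Lemmas 5 and 6(a), $K$ remains a trap and $\bar\theta(\lambda_0)$ remains a start.

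On $K\cup\bar\theta(K)$, the vector $\theta$ is bounded and $|h'\theta|$ is bounded away from zero, uniformly for large $J$. Each such $\theta$ assigns positive log-odds of order $J^2$ to one of the two new groups. That group has probability at least $1/4$, and its response is almost always 0. So $R>1/\varepsilon$ on $K\cup\bar\theta(K)$ for large $J$.

**Conclusion.** By (10), $\theta^*$ minimizes the risk. Every group has log-odds within $\varepsilon$ of $\theta^{*\prime}x$, and this remains true when groups sharing a feature vector are merged. Also, $(\lambda_0-\theta^*)'x$ is either $0$ or $a^\dagger-a^\circ$. This proves (a).

Since $\lambda_1=\theta_0=\bar\theta(\lambda_0)$ is a start, (T1) keeps $\lambda_t$ in $K$ for all $t\ge1$. Step 5 now gives (b). Condition (T2) and the definition of a start give (c), with $\xi_t=\xi(\theta_t)$ for $t\ge1$. An invertible linear change of the nonconstant features leaves all log-odds unchanged and makes $\xi(\theta)$ the first $D$ slopes.

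All these conditions hold with uniform slack on compact sets. As in Lemma 6(a), they therefore survive sufficiently small errors in each fit. ∎

The final dimension is $k(D+1)+4$. For LCC with $\eta=1$ we may take $\ell=4$ and $k=8$, which gives the count stated in Section 3.

### 4.5. Finite samples

*Proof of Corollary 4.* Normalize the masses, and let $\delta$ be as in Theorem 3, small enough that the perturbed pilots stay in $K$. By strict concavity and compactness, there is $\gamma>0$ such that
$$(\theta-\bar\theta(\lambda))'G(\theta,\lambda)\le-\gamma\qquad\text{for }\lambda\in K\cup\{\lambda_0\},\quad\|\theta-\bar\theta(\lambda)\|=\delta .$$
Given the pilot, the number of accepted copies of each support point $(x,y)$ is binomial with $n$ trials. If all these counts are within $n\gamma'$ of their means, then the sample score divided by $n$ is within $2\gamma'\sum_x\|x\|$ of $G$, uniformly in $\theta$. For a small fixed $\gamma'$, the sample score then points inward on the sphere above, so the fit exists and lies within $\delta$ of $\bar\theta(\lambda)$.

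By Hoeffding's inequality, each count fails this condition with conditional probability at most $2e^{-2n\gamma'^2}$. A union bound over support points and rounds completes the proof. ∎

## 5. Discussion

Local case-control sampling has no asymptotic bias if the model is right or if the pilot is right. We have shown that both can be as nearly right as we please while refitting drives the risk arbitrarily high and keeps it there. A guarantee that is uniform over populations needs some further assumption, such as the leverage bound in Proposition 2.

### 5.1. Scope of the examples

The populations in Theorem 3 are worst cases. Their masses span many orders of magnitude, and the sample size needed in Corollary 4 is correspondingly large. They show what cannot be proved in general, and they are not evidence that such behavior is common.

The mechanism is nevertheless informative. An offset corrects the distribution of $Y$ given $X$, but it does not restore the influence of each feature vector. In Step 2, the groups that hold the fit at $\theta^*$ lose all influence once the fits begin to alternate, so nothing pulls the fit back.

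Inverse probability weights do restore that influence. The weighted estimate of Shen, Chen and Yu (2021) has limit $\theta^*$ for every fixed pilot, and they show that it matches the variance of LCC for a correct model and a consistent pilot, under a moment condition. Theorem 3 separates these two corrections, which that variance comparison cannot distinguish.

### 5.2. Extensions

*Other uses of the past.* Our theorem treats a fixed smoothing weight and fits that use only the newest subsample. It makes no claim about decreasing weights or about pooling subsamples across rounds.

*Other acceptance rules.* The length of our clock grows like $1/(\eta\tau)$. We have not treated rules that decay more slowly than every exponential. It would be useful to know how large a floor on the acceptance probabilities is needed for global convergence.

*The leverage threshold.* Proposition 2 gives convergence when $\Lambda\le1/(240\varepsilon)$, and Theorem 3 shows that some restriction on $\Lambda$ is necessary. We do not know the largest permissible order of $\Lambda$ as $\varepsilon\to0$.

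## Appendix A: Proofs of Propositions 1 and 2 (local convergence)

*Proof of Proposition 1.* Let $Z=(2Y-1)X$, $a=\lambda'Z$ and $b=\theta'Z$. For LCC,
$$G(\theta,\lambda)=\mathbb E\Big[\frac{\sigma(a)}{e^a+e^b}\,Z\Big].$$
If $G(\theta,\lambda)=G(\lambda,\theta)=0$, then subtracting and multiplying by $\lambda-\theta$ gives
$$\mathbb E\Big[\frac{(a-b)\{\sigma(a)-\sigma(b)\}}{e^a+e^b}\Big]=0 .$$
Hence $\theta=\lambda$. Since $G(\lambda,\lambda)=-\nabla R(\lambda)/2$, the common value is $\theta^*$.

Following Fithian and Hastie (2014, Section 4.3), we differentiate $\bar\theta$ at $\theta^*$ by the implicit function theorem. With $U=\sigma(-\theta^{*\prime}Z)$, the derivative is
$$\mathbb E[UXX']^{-1}\,\mathbb E[U(2U-1)XX'].$$
Since $|2U-1|<1$, this is a strict contraction in the norm defined by $\mathbb E[UXX']$. So is its convex combination with the identity for any $\eta\in(0,1]$, and local convergence follows. ∎

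*Proof of Proposition 2.* We have $\Lambda^2\ge\mathbb E[v(X)X'H^{-1}X]=d$, so $\varepsilon\le1$. Let $\rho=\|\lambda-\theta^*\|_X\le1$ and $\|u\|_H^2=u'Hu$. Write $p=\sigma(f)$ and $p^*=\sigma(\theta^{*\prime}x)$.

Both $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz. Therefore
$$|\omega(\lambda'x,\theta^{*\prime}x)-\tfrac12|\le\tfrac12(e^\rho-1)\le\rho,\qquad|p-p^*|\le3\varepsilon v .$$
Using (2), the identity $\mathbb E[(p-p^*)X]=0$ and Cauchy–Schwarz, we obtain
$$u'G(\theta^*,\lambda)\le3\varepsilon\rho\,(\mathbb Ev)^{1/2}\|u\|_H .$$
With $a=\lambda'X$ and $b=\theta'X$,
$$-\nabla_\theta G=\mathbb E\big[\{p\sigma(-a)+(1-p)\sigma(a)\}\,\sigma'(b-a)XX'\big].$$
If $\|\theta-\theta^*\|_X\le1$, the scalar weight here is at least $2e^{-2}\sigma'(2)v\ge v/40$. Hence, for $\|u\|_X\le1$,
$$u'G(\theta^*+u,\lambda)\le3\varepsilon\rho\,(\mathbb Ev)^{1/2}\|u\|_H-\|u\|_H^2/40 .$$
Since $\|u\|_X\le\Lambda(\mathbb Ev)^{-1/2}\|u\|_H$, the right side is negative whenever $120\Lambda\varepsilon\rho<\|u\|_X\le1$. By concavity, the left side is nonnegative on the segment from $0$ to $\bar\theta(\lambda)-\theta^*$. As $120\Lambda\varepsilon\rho\le1/2$, the stated bound follows. Each update in (3) then multiplies the pilot's error by at most $1-\eta/2$. ∎

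## Appendix B: Proof of Lemma 5 (convergence of fits)

Fix $\delta\in(0,\delta_0]$. By continuity and compactness, there is $\rho\in(0,\delta]$ such that
$$(\theta^{(1)}-t(\lambda))'\Gamma_1(\theta,\lambda)<0$$
whenever $\lambda\in K$, $\|\theta^{(1)}-t(\lambda)\|=\delta$ and $\|\theta^{(2)}-s^\circ\|\le\rho$. Let $B_\lambda$ be the product of the closed balls of radii $\delta$ and $\rho$ about $t(\lambda)$ and $s^\circ$.

By uniform convergence, the following holds for all large $n$ and all $\lambda\in K$. Whenever a block of $\theta\in B_\lambda$ lies on the boundary of its ball, the corresponding block of $G^n$ points strictly inward.

The concave function with gradient $G^n(\cdot,\lambda)$ therefore attains its maximum over $B_\lambda$ at an interior point, which is a zero of $G^n$. The set of zeros is convex and does not meet the boundary of $B_\lambda$, so it lies inside $B_\lambda$. Since $\delta$ was arbitrary, the lemma follows. ∎

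## References

Andrade, G. P., Frongillo, R. and Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *Ann. Statist.* **42** 1693–1724.

Goujaud, B., Taylor, A. and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Han, L., Tan, K. M., Yang, T. and Zhang, T. (2020). Local uncertainty sampling for large-scale multiclass logistic regression. *Ann. Statist.* **48** 1770–1788.

Leshno, M., Lin, V. Ya., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* **6** 861–867.

Liley, J., Emerson, S. R., Mateen, B. A., Vallejos, C. A., Aslett, L. J. M. and Vollmer, S. J. (2021). Model updating after interventions paradoxically introduces bias. In *Proc. AISTATS*. arXiv:2010.11530.

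Lumley, T. (2017). Robustness of semiparametric efficiency in nearly-true models for two-phase samples. arXiv:1707.05924.

Meng, S. Y., Orvieto, A., Cao, D. Y. and De Sa, C. (2024). Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033.

Perdomo, J. C., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. In *Proc. ICML*.

Rudin, C., Daubechies, I. and Schapire, R. E. (2004). The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *J. Mach. Learn. Res.* **5** 1557–1595.

Shen, X., Chen, K. and Yu, W. (2021). Surprise sampling: Improving and extending the local case-control sampling. *Electron. J. Stat.* **15**. arXiv:2007.02633.

Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.* **3** 5–7.

Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. *J. Mach. Learn. Res.* **20**. arXiv:1802.02698.

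Wang, H. and Kim, J. K. (2022). Maximum sampled conditional likelihood for informative subsampling. *J. Mach. Learn. Res.* **23**. arXiv:2011.05988.

Wang, H., Zhang, A. and Wang, C. (2021). Nonuniform negative sampling and log odds correction with rare events data. In *Proc. NeurIPS*. arXiv:2110.13048.
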